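# LEARNING AND UNLEARNING CONJUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valiant (1985) proposed an unsupervised rule by which a threshold element can acquire a conjunction. Its long-run behavior on arbitrary distributions of examples is examined here. It is shown that any net with $|E|$ edges that follows the rule revises its responses by a total amount $O(|E|\log n)$ during $n$ examples, and that this bound is optimal. The revisions need not stop. A node with eight inputs may learn a conjunction and then lose and regain it forever, even on a distribution that meets the condition originally suggested for success. It is further shown that a single node with a fixed number of inputs, given only independent random examples, can simulate a universal machine. Whether it settles on a concept is therefore undecidable.

## 1. Introduction

A system that learns without a teacher receives no signal telling it to stop. The mechanism that formed a concept goes on operating after the concept has come into use. If other concepts are to be built on top of it, one would like to know that it will stay as it is.

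This issue arises in the neural model of [13, Section 5]. There, disjunctions are learned under supervision from conjunctions that have formed unsupervised. The unsupervised rule is of Hebb's kind [9]. Whenever a node fires, its connections from active inputs are strengthened by one step and the others are weakened by one step. The other algorithms of that paper are analyzed for all distributions, but this one is discussed only informally and for favorable distributions. We ask what it does in general. Does it come to rest, and if not, how often can it change its mind?

Section 2 gives a bound that holds for every net, with or without cycles, and for every distribution. The total revision during $n$ examples is $O(|E|\log n)$. By comparison, a weight performing an unbiased random walk would cross a given threshold about $\sqrt n$ times.

Section 3 develops a method for constructing distributions on which a single node behaves in a prescribed way.

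In Section 4 this method shows that the logarithm cannot be removed, even for conjunctions of two predicates and distributions that are favorable in the sense of [13]. The factor $|E|$ is also necessary.

Finally, in Section 5, the revisions are made to carry out an arbitrary computation.

Analyses of Hebbian rules usually pass to an averaged equation and study its equilibria (e.g. [5], [11]). For the present rule we know of no earlier guarantee valid for all distributions. Ours comes from the observation that an update can be undone by anyone who knows the example that caused it. The proof is a discrete relative of the volume expansion arguments used in [7] to establish instability.

Several ingredients of the negative results have precedents. Cycles of geometrically increasing length occur in Shapley's example for fictitious play [12]. Undecidability is known for piecewise constant flows [3] and for constrained random walks [8], where the motion can be chosen freely in each region. Among learning processes, online gradient descent can simulate space-bounded computation when the order of the examples is chosen [6]. Gradient descent on specially designed nets can emulate other learning algorithms [1], and noiseless replicator dynamics can simulate Turing machines [2]. In our setting there is one node of fixed size, the initial weights are those of [13], and the examples are independent. The whole computation has to be encoded in their distribution.

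## 2. Nets of Threshold Elements

A *net* consists of input nodes, threshold nodes, and a set $E$ of directed edges leading into threshold nodes. Cycles are allowed. Each edge $e$ has an integer *counter* $c_e$ and a weight $w_e(c_e)$, where $w_e$ is any nonnegative nondecreasing function. In [13] the weight is $\sigma^{c_e}(a_0)$, for an increasing map $\sigma$ and an initial weight $a_0$.

An *example* $s$ is a set of input nodes, namely those whose predicates are true. The *response* $F(c,s)$ is the smallest set of nodes that contains $s$ and contains every threshold node receiving total weight at least 1 from it. These are the nodes that fire once the net, started from rest, has stabilized.

The learning rule changes the counter of each edge $(i,j)$ with $j\in F(c,s)$. It adds one if $i\in F(c,s)$ and subtracts one otherwise. We write $T_s(c)$ for the resulting vector of counters. Examples are drawn independently from a distribution $D$, and $c_t$ denotes the vector after $t$ of them. The initial vector $c_0$ is arbitrary.

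**Definition.** The *distance* between $c$ and $c'$ is the probability under $D$ that $F(c,s)\ne F(c',s)$. The *total revision* $\Delta_n$ is the sum of the distances between $c_{t-1}$ and $c_t$ for $1\le t\le n$.

**Theorem 2.1.** For every net, every distribution and every $h>1$, with probability at least $1-h^{-1}$,
$$\Delta_n\le 1+2|E|\ln(2n+1)+2\ln h .$$
The expectation of $\Delta_n$ is at most $1+2|E|\ln(2n+1)$, and almost surely $\limsup \Delta_n/\ln n\le 2|E|$.

**Proof.** We first show that
$$F(T_s(c),s)=F(c,s).\tag{1}$$
Put $F=F(c,s)$. Its threshold nodes can be ordered so that each is fired by $s$ and the earlier ones. The update weakens no edge inside $F$, so all of them still fire. The edges into nodes outside $F$ are unchanged, so no further node fires. This proves (1). Since the update is determined by the response, $c$ can be recovered from $s$ and $T_s(c)$. Thus $T_s$ is injective on $\mathbb Z^E$.

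Call $s$ *fragile* at $c$ if $c$ is not in the image of $T_s$, and let $f(c)$ be the probability of such an $s$. Suppose that $s$ is not fragile at $c$, say $c=T_s(c^-)$. By (1) the response $F=F(c,s)$ is already produced by $c^-$, whose counters on the edges inside $F$ are one less than those of $c$. Hence $F(c',s)\supseteq F$ whenever $c'$ differs from $c$ by at most one in each coordinate. If $s$ is not fragile at $c'$ either, the reverse inclusion also holds. The distance between $c_{t-1}$ and $c_t$ is therefore at most $f(c_{t-1})+f(c_t)$, and
$$\Delta_n\le 1+2\sum_{t=1}^n f(c_t).\tag{2}$$

Let $P(c,c')$ be the probability of a step from $c$ to $c'$. Injectivity gives $\sum_c P(c,c')=1-f(c')$. So whenever $f(c')<1$, the numbers
$$\bar P(c',c)=P(c,c')/(1-f(c'))$$
form a probability distribution on $c$. Summing over the paths of positive probability from $c_0$, we obtain
$$\mathbb E\prod_{t=1}^n\frac1{1-f(c_t)}=\sum_{c_n}\ \sum_{c_1,\dots,c_{n-1}}\ \prod_{t=1}^n\bar P(c_t,c_{t-1}).$$
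Each inner sum is at most one, and there are at most $(2n+1)^{|E|}$ possible values of $c_n$. Since $e^f\le(1-f)^{-1}$,
$$\mathbb E\exp\Big(\sum_{t=1}^n f(c_t)\Big)\le(2n+1)^{|E|}.$$
With (2), Markov's inequality gives the first claim and Jensen's inequality the second. For the third, take $n=2^j$ and $h=j^2$, apply the Borel–Cantelli lemma, and use the monotonicity of $\Delta_n$. ∎

**Example 2.1.** Suppose the concepts formed in a net are to be used over a stretch of $m$ examples. Choose $t$ uniformly from $\{0,\dots,n-1\}$. The expected distance between $c_t$ and $c_{t+m}$ is at most $m\,\mathbb E\Delta_{n+m}/n$. This is less than $h^{-1}$ for some $n=O(mh|E|\log(2mh|E|))$. Hence polynomially many examples make the concepts steady over any prescribed stretch, whatever the distribution.

## 3. Slow Learning at One Node

We now consider one node with $d$ inputs, set up as in [13] to learn a conjunction of $k\ge2$ of them. The weights lie below $a_{\max}=(k-1/2)^{-1}$ and start at $a_0=(k-1/4)^{-1}$, with all counters zero. We use
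$$\sigma(x)=x+\eta x(1-x/a_{\max}),\qquad 0<\eta\le1 .$$
This is the map suggested in [13], rescaled and given a learning rate $\eta$. That paper asks for small steps, and we shall let $\eta$ tend to zero.

**Definition.** A distribution is *favorable* if, conditioned on the example having at least $k$ members, it contains all of the inputs $1,\dots,k$ with probability greater than $1/2$, and each other input with probability less than $1/2$.

This is the condition offered in [13] for learning $p_1\cdots p_k$. Its weakness is that the conditioning event describes when the node fires only at the outset.

Call an input *on* if its weight is at least $1/k$, and *off* if its weight is at most $1/(2kd)$. An example with $k$ members that are on fires the node. An example with fewer than $k$ members that are not off does not. Define $L<W$ so that an input is on just when its counter is at least $-L$, and off just when it is at most $-W$. Below $a_0$ each decrement divides the weight by $1+\Theta(\eta)$, so $L$ and $W$ are both $\Theta(1/\eta)$.

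A *bundle* is a set of inputs that always occur together, and hence have equal counters.

**Definition.** A *program* consists of a finite set $I$ of bundles with widths $m_i$, and finitely many *rules* $(U,\theta)$ with positive rational masses. Here $U\subseteq I$ and $\theta\in\{0,\dots,k\}$. The rule *fires* in the state $S\subseteq I$ if the total width $m(U\cap S)$ is at least $\theta$. Let $\chi(U)$ be the vector that is $+1$ on $U$ and $-1$ elsewhere. The *field* of the program is
$$v(S)=\sum_{(U,\theta)\text{ firing in }S}\text{mass}(U,\theta)\,\chi(U),$$
and its *flow* is the motion $\dot z=v(\{i:z_i>0\})$.

Rules with $\theta=0$ can add any constant rational vector to the field. When we speak of a rule with a random set $U$, its mass is to be divided among the values of $U$ according to their probabilities. Note that the flow is unchanged when space and time are scaled together.

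We turn a program into a distribution as follows. Take a rational vector $u\in[-1,0)^I$, and a random set $V\subseteq I$ with $\mathbb E\chi(V)=u$ whose width is always less than $k$. Take a small rational $\xi>0$. The inputs are $1,\dots,k$, the bundles of $I$, and a further *timer* bundle of width $k$. There are three kinds of examples.

1. Each rule $(U,\theta)$ gives an example of the same mass, consisting of $U$ and the inputs $1,\dots,k-\theta$.
2. The *launch* examples, of total mass $\xi^{-2}$, consist of the timer and $V$.
3. The *ballast* examples, of total mass $\xi^{-2}+\xi^{-1}$, consist of the inputs $1,\dots,k$ and a uniformly random subset of $I$.

Dividing by the total mass $G$ gives the distribution. We measure time in units of $G$ steps, and call the expected change per unit time the *drift*. Distances between vectors are in the maximum norm. Implied constants may depend on the program and on a lower bound for the $|u_i|$, but not on $\xi$ or $\eta$. We always choose $\xi$ first and then take $\eta$ sufficiently small.

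Each counter is the integral of its drift plus a martingale with increments at most 2. By Azuma's inequality [4], the martingale exceeds $x$ in absolute value at step $n$ with probability at most $2\exp(-x^2/8n)$. Summing over $n$ shows that the following holds with probability tending to one as $\eta\to0$:
$$\text{for every }n,\text{ all the martingales have absolute value at most }(n+W)^{2/3}\text{ at step }n.\tag{3}$$
We assume (3) for the rest of this section, and the arguments are then deterministic.

**Lemma 3.1.** For small $\xi$ the distribution is favorable, and the inputs $1,\dots,k$ are always on. Put $R_0=L/\xi$. At some step $n_0=O(GR_0)$ the counters of $I$ are within $O(\xi R_0)$ of $R_0u$, and no launch example fires afterwards.

**Proof.** The ballast outweighs all other examples together. So while inputs $1,\dots,k$ are on, their drift is at least $\xi^{-1}-O(1)$, and by (3) they never fall to $-L$. The drift of the timer is always at most $-\xi^{-1}$.

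While the timer is on, all launch examples fire. Its drift is then $-\xi^{-1}+O(1)$, and that of $I$ is $\xi^{-2}u+O(1)$. In particular all initial drifts outside $1,\dots,k$ are negative, so the distribution is favorable.

The martingales are $o(L)$ during what follows. The timer reaches $-L$ at time $\xi L(1+O(\xi))$, when the counters of $I$ are $R_0u+O(L)$. Their weights are $e^{-\Omega(1/\xi)}\le\xi$ as long as they stay in that range. The launch examples therefore stop firing once the timer's weight is below $1/k-\xi$, which requires a further fall of $O(\xi L)$. This takes time $O(\xi^2L)$ and moves the counters of $I$ by $O(L)$. The timer's drift is now at most $-\xi^{-2}$, so it reaches $-2W$ in further time $O(\xi^2L)$. By (3) it then stays off forever. As $V$ has width less than $k$, no launch example fires again. ∎

After step $n_0$ the drift of $I$ is bounded by a constant, since the ballast contributes zero to it. It has two further properties.

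(i) If the bundles of $S$ are on and the others off, the drift is $v(S)$.

(ii) If this is so except that one bundle $i\notin S$ is neither on nor off, the drift of $i$ lies between $v_i(S)$ and $v_i(S\cup\{i\})$. The reason is that every rule whose firing is in doubt contains $i$.

**Definition.** A family of segments of the flow is *regular* if their durations and numbers of zero crossings are bounded and the following hold. At most one coordinate vanishes at a time, and its velocities on the two sides of zero are nonzero and of the same sign. At each crossing and at each endpoint, the nonzero coordinates are uniformly bounded away from zero.

**Lemma 3.2.** For each regular family there is a constant $C$ with the following property. Let $z(\cdot)$ be one of its segments, and suppose that at step $n\ge n_0$ the counters are within $\rho$ of $Rz(0)$, where
$$W+(n+CGR+W)^{2/3}\le\rho\le R/C .$$
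Then a time $t$ later they are within $C\rho$ of $Rz(t/R)$, throughout the segment. If the segment ends at a crossing of bundle $i$, then at some step they are within $C\rho$ of its scaled endpoint and counter $i$ is exactly zero.

**Proof.** The scaled segment and the counters both move by integrating a bounded drift, the latter with error at most $2\rho$. Assume inductively that their discrepancy is $O(\rho)$ as a crossing of bundle $i$ is approached. For a time $\Omega(R)$ on either side of the crossing, all other bundles are at distance $\Omega(R)$ from zero. By (i) and (ii) the drift of counter $i$ has one sign during this time and is bounded away from zero. Hence, outside a window of duration $O(\rho)$, bundle $i$ is on or off in agreement with the segment. By (i) the two drifts agree outside such windows.

Each crossing thus multiplies the bound on the discrepancy by a constant, and there are boundedly many crossings. The last assertion holds because counters move in unit steps. ∎

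We shall apply the lemma to successive segments, called *periods*, whose scales satisfy $R_{m+1}\ge1000R_m$. Period 0 starts at $u$. Each later period starts exactly at the actual vector of counters, at the step supplied by the last assertion of the lemma. Period $m$ ends by step $O(GR_m)$, and $W=O(\xi R_0)$, so for small $\eta$ we may take $\rho=O(\xi R_m10^{-m})$. Consequently, as long as the periods belong to one regular family,
$$\text{period }m\text{ ends within }O(\xi R_m10^{-m})\text{ of the point predicted by the flow.}\tag{4}$$

## 4. A Conjunction May be Learned and then Lost

We say that a node *settles* if the Boolean function it computes is eventually constant in time.

**Theorem 4.1.** For $k=2$ and $d=8$ there are a favorable distribution and a constant $\gamma>0$ for which the following holds with probability tending to one as $\eta\to0$. The node computes $p_1p_2$ at arbitrarily late times, it does not settle, and $\liminf\Delta_n/\ln n\ge\gamma$.

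**Proof.** The program, which we call the *clock*, has a bundle $X$ of width two and bundles $Y,Z$ of width one. It has the rule $(\{X,Y,Z\},2)$ with mass 8, the rule $(\{Z\},1)$ with mass 6, and the rule $(\{Y,Z\},2)$ with mass 4. We add the constant field $b=(\delta,-6-\delta,-7)$, where $\delta$ is a small positive rational.

Start the flow at $(-\delta,-y,-z)$ with $\delta\le y\le3\delta$ and $z\in\{0,\delta\}$. It passes through six phases. Their durations are given below up to a factor $1+O(\delta)$.

| Phase | State | Field | Duration |
|---|---|---|---|
| 1 | $\emptyset$ | $(\delta,\,-6-\delta,\,-7)$ | $1$ |
| 2 | $X$ | $(8+\delta,\,2-\delta,\,1)$ | $3$ |
| 3 | $XY$ | $(8+\delta,\,2-\delta,\,1)$ | $4$ |
| 4 | $XYZ$ | $(-2+\delta,\,-\delta,\,11)$ | $28$ |
| 5 | $YZ$ | $(-2+\delta,\,-\delta,\,11)$ | $8/\delta$ |
| 6 | $Z$ | $(-6+\delta,\,-12-\delta,\,-1)$ | $88/\delta$ |

To verify this, note that phases 2 and 3 together last $7+z$. They leave $X$ at $(8+\delta)(7+z)$ and $Y$ at
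$$H=(2-\delta)(7+z)-6-\delta-y=8+O(\delta).$$
Phases 4 and 5 together last $H/\delta$, and phase 6 lasts $11H/\delta$. The final point is $\Lambda\cdot(-\delta,-y',0)$, where
$$\Lambda=\frac{(68-12\delta)H-\delta(8+\delta)(7+z)}{\delta^2},\qquad y'=\frac{11(12+\delta)\,\delta}{68-12\delta-\delta(8+\delta)(7+z)/H}.$$
Thus $\Lambda\sim544/\delta^2$, $y'\sim33\delta/17$ and $dy'/dy=O(\delta^2)$. For fixed small $\delta$ these segments form a regular family, and $y'$ lies well inside $[\delta,3\delta]$.

Apply Section 3 with $u=(-1,-1,-1)$ and $V$ empty. With inputs 1 and 2 and the timer, there are eight inputs. By (4) and induction the counters go through the six phases forever. In phase 1 the node computes $p_1p_2$. The example $\{X,Y,Z\}$ fires it in phase 2 but not in phase 1. Since the scale grows by a bounded factor in each period, $\Omega(\log n)$ periods are completed in $n$ steps for large $n$. ∎

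**Theorem 4.2.** There is a constant $\gamma'>0$ such that for every $r$ some net with $|E|=8r$ edges and some distribution give, with probability at least $1/2$,
$$\liminf\Delta_n/\ln n\ge\gamma'|E| .$$

**Proof.** Fix $\eta$ so that the conclusion of Theorem 4.1 has probability at least $3/4$. Modify the distribution so that the example is empty with probability $1/2$. Take $r$ copies of the node, with independent inputs. With probability at least $1/2$, the conclusion holds for at least half of them, with $\gamma/2$ in place of $\gamma$. It suffices to show that almost surely two copies revise their responses at the same step only finitely often, for then the revisions add up to within a finite amount.

Let $q_t$ be the probability that step $t$ changes a given copy's response to some example in the support. Let $q^0_t$ be the same probability before the modification. By Theorem 2.1 both sequences have partial sums $O(\log t)$. The number of inserted empty examples before step $t$ is binomial, and takes each value with probability $O(t^{-1/2})$. Hence
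$$q_t=O\Big(t^{-1/2}\sum_{j\le t}q_j^0\Big)=O(t^{-1/2}\log t).$$
Summing over dyadic intervals gives $\sum q_t^2<\infty$, and the Borel–Cantelli lemma applies. ∎

## 5. Whether a Node Settles is Undecidable

We use the fact that there is a two-counter machine $\mathcal M$ for which halting from counter values $(\nu,0)$, $\nu\ge1$, is undecidable [10, Chapter 14].

**Theorem 5.1.** There are fixed integers $k,d$ and a computable sequence $D_1,D_2,\dots$ of favorable distributions on $d$ inputs, with rational probabilities, having the following property. As $\eta\to0$, the probability that the node settles under $D_\nu$ tends to one if $\mathcal M$ halts on $\nu$, and to zero otherwise.

**Proof.** The clock will drive a set $Q$ of further bundles, which perform one step of $\mathcal M$ in each period.

**(a) Adjusting the clock.** Add to coordinate $i$ of the clock's field a term $\kappa_i[i\in S]$, where $\kappa$ is a positive multiple of $(4,2,1)$, very small compared with $\delta$. Here $[\cdot]$ is 1 if the condition holds and 0 otherwise. We always scale the starting point of a period so that phase 1 lasts one unit.

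By continuity the six phases persist, and $y\mapsto y'$ still contracts distances by a factor of more than ten. Let $y^*$ be its fixed point, with durations $\tau_1=1,\tau_2,\dots,\tau_6$ and growth factor $\Lambda$. These numbers are as close as we please to their values for $\kappa=0$.

We may take all these quantities to be rational. Each clock coordinate has net displacement zero over the three phases in which it is negative, and likewise over the three in which it is positive. These two equations express first $b_i$ and then $\kappa_i$ as rational functions of $\Lambda$ and the $\tau_j$. So we replace $\Lambda$ and the $\tau_j$ by nearby rationals and recompute $b$ and $\kappa$. All strict inequalities are preserved.

**(b) Driving other bundles.** For each of the eight clock states $j$, let $\beta(j)$ be a rational vector on $Q$. Let $J(j)$ be a symmetric rational matrix with zero diagonal and $\sum_{i<l}|J_{il}(j)|\le1/8$. We claim that for some $\varepsilon>0$ there is a program whose field on $X,Y,Z$ is that of (a), whatever the state of $Q$, and whose field on $i\in Q$ is
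$$\varepsilon\Big(\beta_i(j)+[i\in S]+\sum_{l\in S\cap Q}J_{il}(j)\Big).\tag{5}$$

Give the $q$ bundles of $Q$ width one. Give the clock bundles widths $\kappa_i/\varepsilon$, with $\varepsilon$ small and such that these are integers. The widths $M_0<\dots<M_7$ of the clock states then differ by much more than $q$. Put $k=M_7+q+1$.

Keep the three rules of the clock, with thresholds $m_Y+m_Z$, $m_Z$ and $m_Y+m_Z$ respectively, and adjoin to each a uniformly random subset of $Q$. They fire in the same clock states as before, and contribute nothing to the field on $Q$.

For each $U_0\subseteq\{X,Y,Z\}$ and each $\theta=1,\dots,k-1$, add a rule $(U_0\cup U_1,\theta)$ of mass $\varepsilon/4$, where $U_1$ is a uniformly random subset of $Q$. For given $U$, exactly $m(U\cap S)$ of these thresholds fire. Taking $U$ uniform over all sets of bundles, the contribution to coordinate $i$ is
$$2\varepsilon\,\mathbb E\big[\chi_i(U)\,m(U\cap S)\big]=\varepsilon m_i[i\in S].$$
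This supplies $\kappa$ on the clock and the middle term of (5) on $Q$. The other two terms are obtained by altering the distribution of $U_1$ in the rules with $U_0=\{X,Y,Z\}$.

For $M_j<\theta\le M_j+q$, give $U_1$ the density $1+8\sum_{i<l}J_{il}(j)\chi_i\chi_l$ relative to the uniform distribution. In clock states other than $j$ the firing of these rules does not depend on $U_1$, and the field is unchanged. In state $j$ the number that fire is $\sum_{l\in S\cap Q}(1+\chi_l)/2$. By orthogonality of the products of the $\chi_i$, the field changes by zero on the clock and by $\varepsilon\sum_{l\in S\cap Q}J_{il}(j)$ on $i\in Q$.

For $M_{j-1}+q<\theta\le M_j$, the rule fires just when the clock state has width at least $M_j$, whatever $U_1$ may be. The total mass of these rules tends to a positive constant as $\varepsilon\to0$. By choosing the mean of $\chi(U_1)$ we can therefore add $\varepsilon(\beta(j)-\beta(j-1))$ in exactly those states. A constant field supplies $\varepsilon\beta(0)$. This proves the claim.

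**(c) The machine.** A *situation* $\pi$ of $\mathcal M$ consists of its control state and the results of testing its two counters $\nu_1,\nu_2$ for zero. It determines the next state, and increments $e_i(\pi)\in\{-1,0,1\}$ that keep the counters nonnegative. We may assume that the initial state is not the halting state and is never re-entered. Let $\pi_0$ be the initial situation.

The set $Q$ has a bundle $A_p$ for each control state $p$, a bundle $B_\pi$ for each $\pi\ne\pi_0$, and two registers $K_1,K_2$. We measure these coordinates in units of $\varepsilon$. Put $\zeta=1/(100q^2)$, and choose $\delta$ small compared with $\zeta$. In this part the implied constants are independent of $\delta$. Set
$$a_1=\tfrac14,\quad a_2=\tfrac12,\quad \gamma_1=\tfrac1{10},\quad\gamma_2=\tfrac4{10},\quad r_i=(1+a_i)\gamma_i,$$
$$o_i(\pi)=\tfrac34r_i+(1+a_i)\tau_6+(\tau_4+\tau_5)[\nu_i>0].$$

At the start of a period, a configuration with situation $\pi$ is encoded as follows. All $A$'s and $B$'s have absolute values in $[\delta^2,\delta]$. They are all negative, except for $B_\pi$ when $\pi\neq\pi_0$. The registers hold
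$$K_i=\big(r_ix_i-o_i(\pi)\big)/\Lambda,\qquad x_i=2^{-\nu_i}.\tag{6}$$

The table gives the velocity of each coordinate while it is negative. By (5), the velocity is greater by one while it is positive.

| Phase | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $A_p$ | $-1+\zeta g_p$ | $1/\tau_2$ | $-\frac12$ | $-\frac12$ | $-\frac12$ | $-2$ |
| $B_{\pi'}$ | $-\frac12$ | $-\frac12+O(\delta^2)$ | $-\frac12$ | $-2$ | $-1+\zeta g_{\pi'}$ | $\tau_5/\tau_6$ |
| $K_i$ | $\lambda_i(\pi)$ | $\alpha_i(\pi)$ | $-1-a_i$ | $-1$ | $-1$ | $-1-a_i$ |

Here $g_p=1$ if $p$ is the state that follows $\pi$, and $g_p=-1$ otherwise. Also $g_{\pi'}=2t-5$, where $t$ counts how many of three conditions hold: the $A$ belonging to the state of $\pi'$ is positive, and, for $i=1,2$, register $K_i$ is positive exactly if $\pi'$ reports counter $i$ as zero. Finally $\alpha_i$ and $\lambda_i$ are defined by
$$(1+\alpha_i^{-1})\,r_i/\Lambda=a_i\gamma_i2^{-e_i},$$
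$$(1+\alpha_i)\tau_2+(1+\alpha_i^{-1})(\lambda_i-o_i/\Lambda)=a_i(\tau_3-\tfrac34\gamma_i).$$
Thus $0<\alpha_i=O(\delta^2)$ and $\lambda_i=O(\delta)$.

Any function of $\pi$ is an affine function of the sign indicators of the $B$'s, with $\pi_0$ giving the constant term. Likewise $g_{\pi'}$ is affine in the sign indicators of the $A$'s and $K$'s. The coefficients are at most $2\zeta$ in absolute value, so the bound on $J$ is met. Symmetry of $J$ means that each influence also acts in reverse. But a negative coordinate exerts no influence, and we shall see that the $A$'s and $K$'s are negative in phase 1 and the $B$'s in phase 5. The only reverse effect is the $O(\delta^2)$ shown in phase 2.

We now follow one period with $y=y^*$.

*The state.* Coordinate $A_p$ ends phase 1 at $-1+\zeta g_p+O(\delta)$. It becomes positive in phase 2 just when $g_p=1$, about $3\zeta$ before the end. In phases 3 to 5 each $A_p$ moves away from zero. The positive one becomes negative about $4/\delta$ into phase 6.

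*The registers.* A register that enters phase 2 at a value $\ell<0$ and crosses zero leaves at $(1+\alpha_i)(\tau_2+\ell/\alpha_i)$. With $\ell=(r_ix_i-o_i)/\Lambda+\lambda_i$, this expression equals
$$a_i\big(\tau_3+\gamma_i(x_i'-\tfrac34)\big),\qquad x_i'=2^{-e_i}x_i .$$
This is near 1 for $K_1$ and near 2 for $K_2$, and so lies strictly between 0 and $\tau_2$. It follows that $\ell$ is indeed negative and that the crossing does occur.

If $x_i'\le1/2$, the register becomes negative a time $\gamma_i(3/4-x_i')$ before the end of phase 3. If $x_i'=1$, it remains positive through phases 4 and 5, and becomes negative a time $\gamma_i(x_i'-3/4)$ into phase 6. Its sign in phase 5 thus reports whether the new counter value $\nu_i'$ is zero. In both cases it ends the period at
$$r_i(x_i'-\tfrac34)-(1+a_i)\tau_6-(\tau_4+\tau_5)[\nu_i'>0].$$
After division by $\Lambda$ this is (6) for the new configuration.

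*The situation.* The $B$'s keep their signs in phases 1 to 3. The positive one, if any, becomes negative about 4 units into phase 4. Each $B_{\pi'}$ ends phase 5 at $(-1+\zeta g_{\pi'})\tau_5+O(1)$. It becomes positive in phase 6 just when $\pi'$ is the new situation, about $\zeta\tau_6$ before the end.

At the end of the period every $A$ and $B$ has absolute value between $4\zeta/\delta$ and $200/\delta$. After division by $\Lambda$ these lie well inside $[\delta^2,\delta]$. The next configuration is therefore correctly encoded.

All the crossings described are transversal, and they are separated from one another and from the ends of the phases. In phase 3 this is because the intervals $[\gamma_i/4,3\gamma_i/4]$ are disjoint. The periods form a regular family.

Lastly, add the rule $(\{A_{\rm halt}\},1)$ with mass greater than that of all the other rules together. It has no effect on the flow until $A_{\rm halt}$ becomes positive. In a period where this happens, we end the segment shortly after that crossing.

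**(d) Errors.** The program is now fixed, and implied constants may depend on it. For an approximate encoding, let the first equation of (6) define $x_i$. The margins in (c) show that the periods remain regular if $y$ is sufficiently near $y^*$ and each $x_i$ is within one percent of $2^{-\nu_i}$. The $A$'s and $B$'s are then still updated correctly, with room to spare. The durations change by $O(|y-y^*|)$. The registers are affected by the other coordinates of $Q$ only through the signs of the $B$'s. So the flow gives
$$|y'-y^*|\le|y-y^*|/10,\qquad x_i'=2^{-e_i}x_i+O(|y-y^*|).$$

Take an exact encoding of the initial configuration with input $\nu$, and follow it to the middle of phase 1. All coordinates are then negative, and bounded away from zero uniformly in $\nu$. Let $u$ be this point scaled into $[-1,0)^I$. Let $V$ contain each bundle $i$ independently with probability $(1+u_i)/2$. Its width is less than $k$. Section 3 now gives a favorable distribution $D_\nu$, on a number of inputs that does not depend on $\nu$.

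Assume (3). By (4), period $m$ adds an error $O(\xi10^{-m})$ to the scaled coordinates. Hence $|y-y^*|=O(\xi4^{-m})$ in period $m$. The machine's counters are at most $\nu+m+1$ in that period, so the total relative error in each $x_i$ is at most
$$\sum_{m\ge0}2^{\nu+m+1}\,O(\xi4^{-m})=O(2^\nu\xi).$$
Take $\xi$ to be $2^{-\nu}$ times a sufficiently small rational constant. Then $D_\nu$ is computable from $\nu$, and by induction every step of $\mathcal M$ is simulated correctly.

If $\mathcal M$ does not halt, the clock runs forever and the node does not settle. If $\mathcal M$ halts in period $m$, the counter of $A_{\rm halt}$ reaches $\Omega(R_m)$. While it is on, the last rule makes its drift positive and the drift of every other bundle negative, both bounded away from zero. By (3) it stays on and the other bundles tend to $-\infty$. The node settles on the function that is true when at least $k$ of the inputs $1,\dots,k,A_{\rm halt}$ are present. ∎

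For fixed $\nu$ and $\eta$, the simulation performs $t$ steps in $2^{O(t)}$ examples. By Theorem 2.1 exponential slowdown is unavoidable if each step is to revise the node's concept by a fixed amount.

The constant $k$ in Theorem 5.1 is large. Theorem 4.1 shows that failure to settle occurs already for $k=2$, but we do not know whether the question is decidable in that case.

## REFERENCES

[1] E. Abbe and C. Sandon. "On the Universality of Deep Learning", Advances in Neural Information Processing Systems 33 (2020).

[2] G.P. Andrade, R. Frongillo, and G. Piliouras. "No-Regret Learning in Games is Turing Complete", Proc. 24th ACM Conf. on Economics and Computation (2023).

[3] E. Asarin, O. Maler, and A. Pnueli. "Reachability Analysis of Dynamical Systems Having Piecewise-Constant Derivatives", Theoretical Computer Science 138:1 (1995) 35-65.

[4] K. Azuma. "Weighted Sums of Certain Dependent Random Variables", Tôhoku Math. J. 19:3 (1967) 357-367.

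[5] P. Baldi and P. Sadowski. "A Theory of Local Learning, the Learning Channel, and the Optimality of Backpropagation", Neural Networks 83 (2016) 51-74.

[6] V. Chatziafratis, T. Roughgarden, and J.R. Wang. "On the Computational Power of Online Gradient Descent", Proc. 32nd Conf. on Learning Theory (2019).

[7] Y.K. Cheung and G. Piliouras. "Vortices Instead of Equilibria in MinMax Optimization: Chaos and Butterfly Effects of Online Learning in Zero-Sum Games", Proc. 32nd Conf. on Learning Theory (2019).

[8] D. Gamarnik. "On Deciding Stability of Constrained Homogeneous Random Walks and Queueing Systems", Mathematics of Operations Research 27:2 (2002) 272-293.

[9] D.O. Hebb. The Organization of Behavior. Wiley, New York (1949).

[10] M.L. Minsky. Computation: Finite and Infinite Machines. Prentice Hall, Englewood Cliffs, NJ (1967).

[11] E. Oja. "A Simplified Neuron Model as a Principal Component Analyzer", J. Math. Biology 15:3 (1982) 267-273.

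[12] L.S. Shapley. "Some Topics in Two-Person Games", in Advances in Game Theory, Princeton University Press (1964) 1-28.

[13] L.G. Valiant. "Learning Disjunctions of Conjunctions", Proc. 9th IJCAI (1985) 560-566.
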